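\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Spp}{\mathbb S_{\succ}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cof}{cof}

\begin{document}

\title[Thin Markets with Private Risk Aversion]{Generic Non-Existence of Regular Equilibria in Multi-Asset Thin Markets with Private Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a uniform-price double auction for several securities. Traders have linear-quadratic preferences and independent bounded types, they submit downward-sloping demand schedules, and supply is Gaussian. When risk aversions and covariance beliefs are commonly known, this market has a linear equilibrium. We let them be private. Suppose that one trader's risk-adjusted covariance matrix may take two values whose difference has rank at least two, as happens with private risk aversion or a private correlation estimate. Then, for $L^1$-generic type densities, no Bayesian equilibrium has demand slopes uniformly bounded away from zero and infinity on any ball of prices in the range of valuations. This covers nonlinear, non-smooth and mixed strategies. For an explicit class of priors, we prove the same failure near a specified price. The cause is an optimality condition which is vacuous for a single security. Under diffuse supply, we give a necessary and sufficient condition for a linear equilibrium with symmetric slopes to exist, and show that there is at most one.
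\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Discussion}

A large trader rarely knows how much risk the other side of the market is prepared to bear. Risk limits and covariance estimates are proprietary, so the depth of the market is itself uncertain. The standard theory of thin markets, built on \cite{Wil79,KleMey89,Kyl89}, leaves this uncertainty out: private information may shift a demand schedule, but may not tilt it. Each trader then knows the slope of the residual supply, and can submit a schedule which is optimal wherever that supply lies.

Anthropelos and Kardaras \cite{AK} showed that disagreement about second moments has effects that differences in risk aversion cannot reproduce. They proved existence and uniqueness of a linear equilibrium for arbitrary covariance beliefs, and they interpret beliefs as private information; see \S1.2 and the footnote to Definition~1.2 there. This interpretation is valid for expected payoffs and hedging needs. It does not extend to second moments, because each trader's equilibrium slope is computed from the covariance matrices and risk tolerances of all traders.

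What happens when second moments are private? Prices then reveal something about depth, and one expects the linear equilibrium to be replaced by a well-behaved nonlinear one. We show that, with several securities, this expectation is generically wrong.

\subsection*{Contributions}

We take the market of \cite{AK} with full participation, independent bounded types and a Gaussian supply shock, whose variance may be arbitrarily small. Traders may submit any continuous downward-sloping schedule, and may randomise. We call an equilibrium \emph{regular} on a ball of prices if the slopes of the schedules are uniformly bounded away from zero and infinity there. Kinks are allowed, and no continuity in the type is required.

Theorem~\ref{thm:foc} gives the underlying optimality condition. A regular best response must satisfy its first-order condition not only at the slope that it uses, but at every slope. For one security this is automatic. For two or more it imposes additional equations.

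Our main results show that these equations typically cannot be solved. Theorem~\ref{thm:explicit} treats explicit priors. Each trader has a common baseline valuation with positive probability, and otherwise a valuation with a density. Baseline types have finitely many possible second moments. If there are at least two securities and one trader's baseline types differ in risk aversion alone, or in one correlation alone, then no equilibrium is regular near the baseline price. Theorem~\ref{thm:generic} removes the baseline valuation. If one trader has two possible risk-adjusted covariance matrices whose difference has rank at least two, then for a dense $G_\delta$ set of type densities in $L^1$, no equilibrium is regular anywhere in the range of valuations. Corollary~\ref{cor:limits} shows that an exchange can restore existence by limiting the schedules it accepts, but that under the priors of Theorem~\ref{thm:explicit} its slope limits bind, however wide they are.

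Finally, Theorem~\ref{thm:diffuse} determines when a linear equilibrium with symmetric slopes survives under diffuse supply. It survives for all priors exactly when each trader's possible matrices differ from one another by rank at most one.

\subsection*{Connections with existing literature}

Linear equilibria with several securities are studied in \cite{RosWer15,MalRos17,AK}, and with limited conditioning across securities in \cite{RosYoo21,Wit21}. Rich information about values is treated in \cite{Viv11,BHM15,ManViv21}, and nonlinear ex post equilibria in \cite{DuZhu17}. The equilibria in these papers rely on commonly known curvature of preferences. For a single good, the first-order condition against a general random residual supply goes back to \cite{Wil79}; see also \cite{AndPhi02}. We are not aware of an earlier treatment of the additional conditions that arise with several goods.

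Our conclusion differs from generic impossibility results for ex post equilibrium such as \cite{JMMZ06}. We ask only for Bayesian optimality, and strategies may depend on the prior.

Some of the tools come from other fields. Theorem~\ref{thm:foc} is an analogue, with several independent variables, of Goh's condition in singular control \cite{Goh66}. Weak continuity of minors, and the use of minors of the difference of two independent copies of a random matrix, are familiar from nonlinear elasticity and compensated compactness \cite{Bal77,Sve93,Dac08}. The fixed point in Theorem~\ref{thm:diffuse} is constructed by the monotone iteration of \cite{AK}, and its uniqueness follows from a classical argument of Krasnosel'skii \cite{Kra64}.

\subsection*{Structure of the paper}

Section~\ref{sec:main} presents the model and the non-existence results. Section~\ref{sec:diffuse} treats diffuse supply, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

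\section{Equilibrium Price Impact with Private Second Moments}\label{sec:main}

\subsection{Traders, securities and notation}

There are $n\geq3$ traders, indexed by $I$, and $d$ securities, all accessible to everyone. We write $\X=\R^d$, and $\Spp$ for the symmetric positive definite $d\times d$ matrices. The cofactor matrix $\cof N$ of a square matrix $N$ is a polynomial in $N$, equal to $(\det N)N^{-\top}$ when $N$ is invertible. The matrix $\wedge^2N$ of $2\times2$ minors acts on exterior products by $(\wedge^2N)(v\wedge w)=Nv\wedge Nw$. Balls are open unless stated otherwise.

\subsection{Preferences and information}

The type of trader $i$ is a pair $(g_i,C_i)\in\X\times\Spp$. The valuation $g_i$ combines expected payoffs and hedging needs. The matrix $C_i$ is the trader's subjective covariance matrix divided by their risk tolerance. A trader of type $(g,C)$ who buys $x$ at prices $p$ obtains
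\begin{equation}\label{eq:u}
u(p,x)=\inner{g-p}{x}-\tfrac12\inner{x}{Cx},
\end{equation}
and maximises the expectation of this quantity.

Types are private and independent. Their commonly known laws $(\mu_i;\,i\in I)$, called the \emph{prior}, have compact support in $\X\times\Spp$. The net supply $Z$ is independent of the types. Throughout this section it is Gaussian, with density $\rho$ and covariance matrix $\Sigma\in\Spp$.

\subsection{Demand schedules and equilibrium}

A \emph{bid} is a continuous map $q:\X\to\X$ such that $\inner{q(p)-q(p')}{p-p'}\leq0$ for all $p,p'$. Bids carry the topology of locally uniform convergence. Trade takes place at a solution of $\sum_iq_i(p)=Z$. If there are several solutions, one is selected by a fixed measurable rule depending only on the solution set. If there is none, there is no trade.

A strategy of trader $i$ is a joint law of $(g_i,C_i,q_i)$ with type marginal $\mu_i$. These triples are independent of one another and of $Z$. A \emph{deviation} from a bid is another bid that agrees with it outside a bounded set. It is \emph{profitable} for a given type if the resulting change in \eqref{eq:u} is integrable and has positive expectation.

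\begin{defn}\label{def:eq}
A strategy profile is an \textbf{equilibrium} if, almost surely, no trader has a profitable deviation. A bid $q$ is \textbf{$M$-regular} on a ball $U$, where $M\geq1$, if for all $p,p'\in U$,
\[
|q(p)-q(p')|\leq M|p-p'|,\qquad \inner{q(p)-q(p')}{p-p'}\leq-M^{-1}|p-p'|^2.
\]
A profile is $M$-regular on $U$ if all bids are almost surely so. It is \textbf{regular} on $U$ if this holds for some $M$.
\end{defn}

Allowing more deviations can only remove equilibria, so our non-existence results also hold for the usual notion of Bayesian equilibrium.

\begin{rem}[Known second moments]\label{rem:known}
If the $C_i$ are not random, \cite[Theorem~1.5]{AK} gives unique $X_i\in\Spp$ with $X_i=(C_i+X_{-i}^{-1})^{-1}$, where $X_{-i}=\sum_{k\neq i}X_k$. The bids $X_i(g_i-p)$ are optimal for every realisation of valuations and supply. They form an equilibrium which is regular on every ball, whatever the laws of the $g_i$.
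\end{rem}

\subsection{Best responses to uncertain price impact}

Set
\[
Q_i(p)=\sum_{k\neq i}q_k(p),\qquad Y_i(p)=-DQ_i(p).
\]
Thus $Y_i(p)$ is the random slope of the residual supply faced by trader $i$. Where the bids are regular, it exists at almost every price. It need not be symmetric.

\begin{thm}\label{thm:foc}
Suppose that the bids of the traders other than $i$ are almost surely $M$-regular on $U$. Let $q$ be a bid which is $M$-regular on $U$, and from which type $(g,C)$ of trader $i$ has no profitable deviation. Then, for almost every $p\in U$, with $x=q(p)$ and $m=g-p-Cx$,
\begin{equation}\label{eq:all}
\E\big[\rho(x+Q_i)\cof(X+Y_i)\,(Y_i^\top m-x)\big]=0\quad\text{for \emph{every} }X\in\R^{d\times d}.
\end{equation}
Here $Q_i$ and $Y_i$ are evaluated at $p$, and the expectation is over the other traders. In particular,
\begin{align}
\E\big[\rho(x+Q_i)\,(Y_i^\top m-x)\big]&=0,\label{eq:F1}\\
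\E\big[\rho(x+Q_i)\,(Y_i^\top m-x)\wedge Y_i^\top\xi\big]&=0,\qquad\xi\in\X.\label{eq:F2}
\end{align}
\end{thm}

The Euler--Lagrange equation is \eqref{eq:all} at the single matrix $X=-Dq(p)$. The reason that more is true is the following. The chance of clearing near $p$ against a residual supply of slope $Y$ carries the factor $\det(X+Y)$, so a trader's own slope affects which counterparties they meet. The trader can let the quantity in one security oscillate slightly with the price, and let the slope in another security oscillate in phase with it. Unless \eqref{eq:F2} holds, some such perturbation, or an ordinary one, is profitable.

For example, suppose that $d\geq2$ and $Y_i(p)=y\,\id$, where the depth $y$ is a non-degenerate random variable. Under the weights $\rho(x+Q_i)$, conditions \eqref{eq:F1} and \eqref{eq:F2} read $x=\E[y]m$ and $\mathrm{Var}(y)\,m\wedge\xi=0$. They force $p=g$, so trader $i$ has no best response which is regular on any ball.

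In equilibrium, however, the law of $Y_i$ is endogenous. With nonlinear bids, valuations also move slopes. Since $2\times2$ minors are indefinite quadratic forms, the two sources of uncertainty could cancel in \eqref{eq:F2}. The main work below is to exclude this.

\subsection{Non-existence of regular equilibrium}

\begin{thm}\label{thm:explicit}
Assume the following for some $f\in\X$.
\begin{enumerate}
\item[(A)] For every $i\in I$, $\mu_i=\delta_f\otimes\alpha_i+\beta_i$, where $\alpha_i\neq0$ is a finitely supported measure on $\Spp$, and $\beta_i\neq0$ is a measure under which $g$, conditionally on $C$, has a Lebesgue density.
\item[(B)] For some $j\in I$, the support of $\alpha_j$ has at least two points and lies on a line $\{C+\theta H:\theta\in\R\}$, where $H$ has rank at least two.
\end{enumerate}
Then no equilibrium is regular on any ball containing $f$.
\end{thm}

Assumption (A) holds, for instance, if the $C_i$ take finitely many values, traders agree on the expected payoff $f$, and each receives a continuously distributed hedging shock with a probability in $(0,1)$. For $d\geq2$, assumption (B) covers private risk aversion ($H=C$). It also covers a private estimate of one correlation, which is the form of disagreement studied in \cite[\S2.3]{AK}. The uncertainty may be arbitrarily small in both size and probability. By Remark~\ref{rem:known}, the atom at $f$ causes no difficulty on its own.

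The next result needs neither atoms nor finitely many covariance matrices. Fix a bounded, non-empty open set $G\subset\X$, and probability measures $\nu_i$ with compact supports $\mathcal C_i\subset\Spp$. Let $\mathcal P$ be the set of priors in which each $\mu_i$ has a density with respect to $\mathrm{Leb}|_G\otimes\nu_i$. With the $L^1$ distance between densities, $\mathcal P$ is a complete metric space.

\begin{thm}\label{thm:generic}
Suppose that some $\mathcal C_j$ contains two matrices whose difference has rank at least two. Then, for all priors in a dense $G_\delta$ subset of $\mathcal P$, no equilibrium is regular on any ball that meets $G$.
\end{thm}

An exchange could try to enforce regularity. For $L>1$, let the \emph{$L$-limited game} be the one in which only bids that are $L$-regular on every ball and satisfy $|q(0)|\leq L$ are accepted.

\begin{cor}\label{cor:limits}
The $L$-limited game has an equilibrium for every prior. Under \textup{(A)} and \textup{(B)}, none of its equilibria is $M$-regular on a ball containing $f$, for any $M<L$.
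\end{cor}

\section{Diffuse Supply and Linear Equilibrium}\label{sec:diffuse}

We now replace the law of $Z$ by Lebesgue measure, so that $\rho\equiv1$. The position of the residual supply then says nothing about its slope, which is the most favourable case for linear bidding. Definition~\ref{def:eq} is unchanged, with expectations over $Z$ read as Lebesgue integrals. In particular, deviations are still confined to bounded sets of prices. Theorem~\ref{thm:foc} holds with the same proof.

Call a profile \emph{linear} if $q_i(p)=b_i-X_ip$ for all $i$, where $b_i$ and $X_i$ may be random and $X_i$ takes values in a compact subset of $\Spp$. Deviations need not be linear.

\begin{thm}\label{thm:diffuse}
The system
\begin{equation}\label{eq:fixed}
\bar X_i=\E\big[(C_i+\bar X_{-i}^{-1})^{-1}\big],\qquad \bar X_{-i}=\sum_{k\neq i}\bar X_k,\qquad i\in I,
\end{equation}
has a unique solution in $(\Spp)^I$. Set $X_i=(C_i+\bar X_{-i}^{-1})^{-1}$. Under diffuse supply, a linear equilibrium exists if and only if
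\begin{equation}\label{eq:minors}
\E\det(N+X_i)=\det(N+\bar X_i)\quad\text{for all }N\in\R^{d\times d}\text{ and }i\in I.
\end{equation}
It is then unique among linear profiles, and is given by $q_i(p)=X_i(g_i-p)$. Moreover:
\begin{enumerate}
\item condition \eqref{eq:minors} holds if each $C_i$ is supported on a line whose direction has rank one, and in particular if $d=1$;
\item it fails if some $C_j$ is non-degenerate and is supported on a line whose direction has rank at least two.
\end{enumerate}
\end{thm}

Condition \eqref{eq:minors} says that the expectation of each minor of $X_i$ is the corresponding minor of $\bar X_i$. When it holds, traders act as if their price impact were the inverse of the expected depth.

Symmetric matrices whose pairwise differences have rank at most one lie on a line with a rank-one direction. Hence, given sets $\mathcal C_i$ of possible matrices, a linear equilibrium exists for all priors on these sets if and only if all differences within each $\mathcal C_i$ have rank at most one. This is the threshold that appears in Theorem~\ref{thm:generic}.

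\section{Conclusive Remarks}\label{sec:concl}

Common knowledge of second moments is usually regarded as a convenience which keeps equilibrium linear. With several securities it does more. In the markets of Theorems~\ref{thm:explicit} and \ref{thm:generic}, any equilibrium must contain demands that come arbitrarily close to being perfectly elastic or perfectly inelastic in some direction. Heterogeneous and private second moments are therefore very different assumptions.

Our results have limits. They do not cover every prior, and in particular they do not cover Gaussian valuations. Under Gaussian supply, we do not decide whether regular equilibria exist when private information has rank one, which includes the case of a single security. Finally, the profitable perturbations condition on several prices and are not gradients. The argument does not apply to an exchange which accepts only gradient schedules, or only the uncontingent orders studied in \cite{RosYoo21,Wit21}. Whether such restrictions on orders restore regular equilibrium is a natural question for market design.

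\appendix
\section{Proofs}\label{app}

We use twice the following consequence of the homotopy invariance of Brouwer degree.
\begin{enumerate}
\item[(Z)] Let $h$ be a continuous vector field on a closed ball, let $p$ be an interior point, and let $N$ be an invertible matrix. If $\inner{h(p')}{N(p'-p)}>0$ for all $p'$ on the boundary, then $h$ has a zero in the ball.
\end{enumerate}
Where an $M$-regular bid is differentiable, its slope $X=-Dq$ satisfies $\|X\|\leq M$ and $\inner{v}{Xv}\geq|v|^2/M$. At other points we set $X=\id$. This makes slopes jointly measurable in the bid and the price.

\subsection{Proof of Theorem~\ref{thm:foc}}\label{app:foc}

We drop the index $i$. Let $\mathcal L(p,x,X)$ be the left-hand side of \eqref{eq:all}, where $x$ is now arbitrary and $m=g-p-Cx$. It is a polynomial in $X$. Its coefficients are measurable in $p$. For $x$ in a bounded set, they are bounded and Lipschitz in $x$, uniformly in $p\in U$.

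Fix $0<\delta\leq1/(2M)$, and let $\mathcal D$ be the convex set of $\phi\in C^1_c(U;\X)$ with $\|D\phi\|_\infty<\delta$. For $\phi\in\mathcal D$, the map $q+\phi$ is $2M$-regular on $U$. It is a bid, because monotonicity can be checked locally along segments. Let $J(\phi)$ be the expected gain from this deviation.

\begin{lem}\label{lem:var}
If $\phi$ and $\phi+\eta$ belong to $\mathcal D$, and $q_s=q+\phi+s\eta$, then
\[
J(\phi+\eta)-J(\phi)=\int_0^1\!\!\int_U\big\langle\eta(p),\mathcal L(p,q_s(p),-Dq_s(p))\big\rangle\ud p\ud s.
\]
\end{lem}

\begin{proof}
Fix a realisation of $Q$. We first show that the open set $V=(q+\phi+Q)(U)$ does not depend on $\phi\in\mathcal D$. Let $z=(q+\phi+Q)(p)$ with $p\in U$, and let $\phi'\in\mathcal D$. Take a closed ball in $U$ whose interior contains $p$ and both supports. On its boundary, $q+\phi'+Q=q+\phi+Q$. Thus (Z), with $N=-\id$, shows that $q+\phi'+Q$ also takes the value $z$ in $U$.

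If $z\notin V$, the set of clearing prices is disjoint from $U$ and does not depend on $\phi$, so the payoff is unaffected. If $z\in V$, the clearing price in $U$ is the only one, since aggregate demand is monotone everywhere and strictly so on $U$. In particular, $J$ is well defined.

The map $(s,p)\mapsto(s,q_s(p)+Q(p))$ is bi-Lipschitz from $(0,1)\times U$ onto $(0,1)\times V$. Write its inverse as $(s,p_s(z))$, and put $X_s=-Dq_s$. For almost every $(s,z)$, both $q$ and $Q$ are differentiable at $p_s(z)$, and $\partial_sp_s=(X_s+Y)^{-1}\eta$. The trader receives $x=z-Q(p_s)$, so that $\partial_sx=Y\partial_sp_s$. The payoff is Lipschitz in $s$, with derivative
\[
\inner{Y^\top m-x}{(X_s+Y)^{-1}\eta}.
\]
Integrate this against $\rho(z)\ud z\ud s$ and substitute $z=q_s(p)+Q(p)$. The absolute value of the Jacobian is $\det(X_s+Y)>0$. Taking expectations gives the formula.
\end{proof}

Let $p_0\in U$ be a Lebesgue point of $Dq$ and of the coefficients of the polynomial $\mathcal L(p,q(p),\cdot)$. Set $X_0=-Dq(p_0)$ and $P(X)=\mathcal L(p_0,q(p_0),X)$. Call $\psi\in C_c^1(\X;\X)$ \emph{small} if $\|D\psi\|_\infty<\delta$. For such $\psi$, the function
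\[
\psi_\epsilon(p)=\epsilon\,\psi\big((p-p_0)/\epsilon\big)
\]
belongs to $\mathcal D$ for all $\epsilon\neq0$ near zero, \emph{of either sign}. If $\psi$ and $\psi+\eta$ are small, Lemma~\ref{lem:var} and the choice of $p_0$ give the two-sided limit
\begin{equation}\label{eq:blow}
\lim_{\epsilon\to0}\frac{J((\psi+\eta)_\epsilon)-J(\psi_\epsilon)}{\epsilon|\epsilon|^d}
=\int_0^1\!\!\int_\X\big\langle\eta,P(X_0-D\psi-sD\eta)\big\rangle\ud y\ud s.
\end{equation}
First take $\psi=0$. The numerator is non-positive while the denominator takes both signs, so the limit is zero. Thus $J(\eta_\epsilon)=o(|\epsilon|^{d+1})$ for every small $\eta$. It follows that \eqref{eq:blow} vanishes whenever $\psi$ and $\psi+\eta$ are small.

Replace $\eta$ by $\tau\eta$, divide by $\tau$ and let $\tau\to0$. This gives $\int\inner{\eta}{P(X_0-D\psi)}\ud y=0$ for every $\eta\in C_c^1(\X;\X)$, and therefore $P(X_0-D\psi(0))=0$. The matrices $D\psi(0)$ fill a neighbourhood of zero and $P$ is a polynomial. Hence $P\equiv0$, which is \eqref{eq:all}.

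Now write $v=Y^\top m-x$. For invertible $A$ we have $\cof(A^{-1}+Y)=\cof(A^{-1})\cof(\id+AY)$. Therefore $\E[\rho(x+Q)\cof(\id+AY)v]=0$ for invertible $A$, and by continuity for all $A$. The choice $A=0$ gives \eqref{eq:F1}. For $A=e\xi^\top$ and $w=Y^\top\xi$,
\[
\cof(\id+AY)v=v+\inner{w}{e}v-\inner{v}{e}w.
\]
Since $e\in\X$ is arbitrary, \eqref{eq:F2} follows. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

A \emph{local solution} on $(U,M)$ is a family of independent triples $(g_i,C_i,q_i)$, with type laws $\mu_i$ and $M$-regular maps $q_i:U\to\X$, such that for each $i$, almost surely, \eqref{eq:F1} and \eqref{eq:F2} hold at almost every $p\in U$. By Theorem~\ref{thm:foc}, it suffices to prove the following.

\begin{prop}\label{prop:nolocal}
Under \textup{(A)} and \textup{(B)}, there is no local solution on $(U,M)$ with $f\in U$.
\end{prop}

Suppose that there is one. Call $p\in U$ \emph{good} if, almost surely, all bids are differentiable at $p$ and satisfy \eqref{eq:F1} and \eqref{eq:F2} there. By Fubini's theorem, almost every price is good. We shall isolate two types of trader $j$ and show that the difference of their slopes is asymptotically of rank at most one near $f$. A degree argument will show that this is impossible.

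\medskip\noindent\emph{Step 1: the first-order condition.} Define
\[
\Lambda_i(p,x)=\E[\rho(x+Q_i(p))]\;\big(\E[\rho(x+Q_i(p))Y_i(p)]\big)^{-\top}.
\]
This is the inverse transpose of an average of slopes, so $\|\Lambda_i\|\leq M$ and $\inner{v}{\Lambda_iv}\geq0$. At a good price, \eqref{eq:F1} says that $x=q_i(p)$ almost surely solves
\begin{equation}\label{eq:g}
g_i-p=\big(C_i+\Lambda_i(p,x)\big)x.
\end{equation}
Let $c_0>0$ bound from below the eigenvalues of all possible $C_i$. Using a countable dense set of good prices and continuity, we obtain, almost surely,
\begin{equation}\label{eq:bound}
|q_i(p)|\leq|g_i-p|/c_0,\qquad p\in U.
\end{equation}
The bids are thus uniformly bounded on $U$; this does not use (A) or (B). Consequently $\Lambda_i(p,\cdot)$ is Lipschitz on bounded sets, uniformly in $p$.

For fixed $p$ and $C$, the map $x\mapsto p+(C+\Lambda_i(p,x))x$ sends null sets to null sets. By (A) and \eqref{eq:g}, at a good price,
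\begin{equation}\label{eq:ac}
\text{the law of $q_i(p)$ on the event $\{g_i\neq f\}$ is absolutely continuous.}
\end{equation}

Next, let $x$ and $x'$ solve \eqref{eq:g} for the types $(f,C)$ and $(f,C')$, where $C,C'\in\operatorname{supp}\alpha_i$. Then
\[
(C'-C)x=\big(C'+\Lambda_i(p,x)\big)(x-x')+\big(\Lambda_i(p,x)-\Lambda_i(p,x')\big)x'.
\]
Since $|x'|\leq|p-f|/c_0$, the last term has norm at most $(c_0/2)|x-x'|$ when $p$ lies in a sufficiently small ball $U_0\subseteq U$ centred at $f$. Hence there is $\kappa>0$ such that, for $p\in U_0$,
\begin{equation}\label{eq:mono}
\inner{x-x'}{(C'-C)x}\geq\frac{c_0}{2}|x-x'|^2\geq\kappa\,|(C'-C)x|^2.
\end{equation}
Taking $C'=C$ shows that the solution is unique. Thus, on $U_0$, the bid of type $(f,C)$ of trader $i$ almost surely equals a non-random map $q_i^C$. This map is $M$-regular and vanishes at $f$. At good prices in $U_0$ it is differentiable and solves \eqref{eq:g}.

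\medskip\noindent\emph{Step 2: removing the hedging shocks.} Fix $i$ and a good $p\in U_0$. Write $Q=Q_i(p)$ and $Y=Y_i(p)$. Extend the inner product bilinearly to $\mathbb C^d$. Since $Q$ is bounded,
\[
\big(a(y),B(y),\Gamma(y)\big)=\E\Big[\rho(Q)\,e^{-\inner{y}{Q}}\,\big(1,Y,\wedge^2Y\big)\Big]
\]
is an entire function of $y\in\mathbb C^d$. The Gaussian density satisfies
\[
\rho(\Sigma y+Q)=\frac{\rho(\Sigma y)}{\rho(0)}\,\rho(Q)\,e^{-\inner{y}{Q}},\qquad y\in\X.
\]
At $x=\Sigma y$, conditions \eqref{eq:F1} and \eqref{eq:F2} therefore become $B^\top m=ax$ and $\Gamma^\top(m\wedge\xi)=x\wedge B^\top\xi$. The first shows that $m$ is a positive multiple of $\cof(B)\Sigma y$. Together they give
\begin{equation}\label{eq:entire}
\big(a\Gamma-\wedge^2B\big)^\top\big((\cof(B)\Sigma y)\wedge\xi\big)=0,\qquad\xi\in\X.
\end{equation}
By \eqref{eq:ac} and $\beta_i\neq0$, this holds on a set of real $y$ of positive measure. The left-hand side is entire, so it holds for all $y\in\mathbb C^d$.

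Let $\Omega$ be the event that $g_k=f$ for all $k\neq i$, and let $(a_0,B_0,\Gamma_0)$ be its contribution to $(a,B,\Gamma)$. On $\Omega$, the vector $Q$ takes finitely many values. Off $\Omega$, its law is absolutely continuous, by \eqref{eq:ac} and independence.

Fix $y,v\in\X$ with $v\neq0$, and write $\mathbf i=\sqrt{-1}$. By Dirichlet's simultaneous approximation theorem, there are $\tau_l\to\infty$ such that $e^{-\mathbf i\tau_l\inner{v}{Q}}\to1$ on $\Omega$. Along the points $y+\mathbf i\tau_lv$, the contribution of the complement of $\Omega$ tends to zero by the Riemann--Lebesgue lemma. Hence $(a,B,\Gamma)$ tends to $(a_0,B_0,\Gamma_0)(y)$ along these points. Dividing \eqref{eq:entire} by $\mathbf i\tau_l$ and passing to the limit gives
\[
\big(a_0\Gamma_0-\wedge^2B_0\big)^\top\big((\cof(B_0)\Sigma v)\wedge\xi\big)=0
\]
at $y$. The matrix $B_0(y)$ is invertible, and $v$ and $\xi$ are arbitrary. Thus $a_0\Gamma_0=\wedge^2B_0$. Let primes denote an independent copy. Since $\wedge^2$ is a quadratic map, this identity is equivalent to
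\begin{equation}\label{eq:copies}
\E\Big[\mathbf 1_{\Omega\cap\Omega'}\,\rho(Q)\rho(Q')\,e^{-\inner{y}{Q+Q'}}\wedge^2(Y-Y')\Big]=0,\qquad y\in\X.
\end{equation}

\medskip\noindent\emph{Step 3: isolating two types.} After reparametrising the line in (B), the support of $\alpha_j$ is $\{C+\theta H:\theta\in\Theta\}$, where $0$ and $1$ are the two smallest elements of the finite set $\Theta$. Write $q^\theta=q_j^{C+\theta H}$.

\begin{lem}\label{lem:pair}
Let $p_l\to f$ be good prices in $U_0\setminus\{f\}$, with $|Hq^0(p_l)|\geq\epsilon|p_l-f|$ for some $\epsilon>0$. Then $\wedge^2\big(Dq^0(p_l)-Dq^1(p_l)\big)\to0$.
\end{lem}

\begin{proof}
Put $r_l=|p_l-f|$. It suffices to consider subsequences along which the following bounded quantities converge, for all $k\in I$ and $C'\in\operatorname{supp}\alpha_k$:
\[
q_k^{C'}(p_l)/r_l\to x_k^{C'},\qquad -Dq_k^{C'}(p_l)\to X_k^{C'},\qquad\Lambda_j(p_l,0)\to\Lambda.
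\]
For $y\in\X$, draw $C'$ with probability proportional to $\alpha_k(\{C'\})\exp(-\inner{y}{x_k^{C'}})$. Let $X_k$ and $X_k'$ be independent copies of $X_k^{C'}$, and set $W_k(y)=\E[\wedge^2(X_k-X_k')]$.

Apply \eqref{eq:copies} at $p_l$, with $y/r_l$ in place of $y$. On $\Omega$ we have $\rho(Q)\to\rho(0)>0$, so the limiting weights factorise over the traders. The differences $X_k-X_k'$ are then independent and centred, and the cross terms in the quadratic map $\wedge^2$ vanish. We obtain $\sum_{k\neq i}W_k(y)=0$ for every $i$. Summing over $i$ gives $\sum_kW_k(y)=0$, and hence $W_j(y)=0$.

Index the types of trader $j$ by $\theta$, with masses $\alpha^\theta>0$. We have shown that
\begin{equation}\label{eq:exp}
\sum_{\theta<\theta'}\alpha^\theta\alpha^{\theta'}e^{-\inner{y}{x^\theta+x^{\theta'}}}\wedge^2(X^\theta-X^{\theta'})=0,\qquad y\in\X.
\end{equation}
Distinct exponentials are linearly independent. It therefore remains to show that $x^\theta+x^{\theta'}\neq x^0+x^1$ for every pair $\theta<\theta'$ other than $(0,1)$.

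By \eqref{eq:g}, the vector $(C+\theta H+\Lambda)x^\theta$ does not depend on $\theta\in\Theta$. Put $N=(C+\Lambda)^{-1}H$ and $w=Nx^0$. Then $w\neq0$, because $|Hx^0|\geq\epsilon$, and
\[
(\id+\theta N)(x^0-x^\theta)=\theta w.
\]
For all $\theta\in[0,\max\Theta]$, the matrix $C+\theta H+\Lambda$ has positive definite symmetric part, so $\id+\theta N$ is invertible. It follows that each $x^0-x^\theta$ lies in the real span of $w,Nw,N^2w,\dots$.

Let $\lambda\in\mathbb C$ be a root of the minimal polynomial of $N$ on this span. The rule $\ell(R(N)w)=R(\lambda)$, for real polynomials $R$, defines a real-linear map from the span to $\mathbb C$. It satisfies
\[
\ell(x^0-x^\theta)=\zeta(\theta):=\frac{\theta}{1+\theta\lambda}.
\]
Since $\lambda$ is an eigenvalue of $N$, the function $\zeta$ has no pole in $[0,\max\Theta]$. If $\lambda$ is real, $\zeta$ is strictly increasing there, so every other pair has a sum larger than $\zeta(0)+\zeta(1)$. If $\lambda$ is not real, $\zeta$ traces an arc of a circle injectively. All points $\zeta(\theta)$ with $\theta>1$ then lie strictly on one side of the line through $\zeta(0)$ and $\zeta(1)$. In both cases no other pair has the sum $\zeta(0)+\zeta(1)$. Thus \eqref{eq:exp} gives $\wedge^2(X^0-X^1)=0$.
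\end{proof}

\noindent\emph{Step 4: the degree argument.} The map $q^0$ is bi-Lipschitz from $U_0$ onto a neighbourhood of zero. On that neighbourhood, define the Lipschitz map
\[
h(x)=x-q^1\big((q^0)^{-1}(x)\big).
\]
By \eqref{eq:mono} and continuity,
\begin{equation}\label{eq:h}
\inner{h(x)}{Hx}\geq\kappa|Hx|^2.
\end{equation}
Almost every $x$ is the image of a good price $p$. At such points $Dh=(Dq^0-Dq^1)(Dq^0)^{-1}$ and $|p-f|\leq M|x|$. Fix a sequence $r_l\downarrow0$. Since $Hx\neq0$ for almost every $x$, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:zero}
\wedge^2Dh(r_lx)\to0\quad\text{for almost every }x\in\X.
\end{equation}

Let $V$ be the plane spanned by two orthogonal eigenvectors of $H$ with non-zero eigenvalues, and let $\pi_V$ be the orthogonal projection on it. Take $v,b\in V$ and $w\in V^\perp$, with $|v|=r$ small and $|b|,|w|\leq\gamma r$. By \eqref{eq:h},
\[
\inner{\pi_Vh(v+w)-b}{Hv}\geq\kappa|Hv|^2-(1+\operatorname{Lip}h)\,\gamma r\,|Hv|.
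\]
This is positive for a sufficiently small $\gamma>0$ which does not depend on $r$. By (Z), the image of the closed disc of radius $r$ under $v\mapsto\pi_Vh(v+w)$ contains the disc of radius $\gamma r$.

The Jacobian of this planar map is bounded in absolute value by $\|\wedge^2Dh\|$. By the area formula and Fubini's theorem, the average of $\|\wedge^2Dh\|$ over the cylinder $\{v+w:|v|\leq r,\ |w|\leq\gamma r\}$ is at least $\gamma^2$ for all small $r$. By \eqref{eq:zero} and bounded convergence, this average tends to zero along $r=r_l$. This contradiction proves Proposition~\ref{prop:nolocal}, and with it Theorem~\ref{thm:explicit}. \qed

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\mathcal S(U,M)$ be the set of all priors on the compact sets $\overline G\times\mathcal C_i$, with or without densities, that admit a local solution on $(U,M)$.

\begin{lem}\label{lem:closed}
The set $\mathcal S(U,M)$ is closed under weak convergence.
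\end{lem}

\begin{proof}
By \eqref{eq:bound} and the Arzel\`a--Ascoli theorem, the bids of all these local solutions lie in one set of $M$-regular maps which is compact for uniform convergence on $U$. Take a weakly convergent sequence in $\mathcal S(U,M)$, and let $\sigma_i^l$ be the laws of the corresponding triples $\omega_i=(g_i,C_i,q_i)$. Along a subsequence, each $\sigma_i^l$ converges weakly to a law $\sigma_i$ with the limiting type marginal.

Fix $i$, $\chi\in C_c(U)$ and $\xi\in\X$. Let $k(\omega_i,\omega_{-i})$ be the integral against $\chi(p)\ud p$ of the expression inside the expectation in either \eqref{eq:F1} or \eqref{eq:F2}. That expression is affine in $(Y_i,\wedge^2Y_i)$, with coefficients continuous in $(g_i,C_i,p,q_i(p),Q_i(p))$. If uniformly Lipschitz maps converge uniformly, then their derivatives and the minors of their derivatives converge weak$^*$ in $L^\infty$; see \cite[Chapter~8]{Dac08}. Hence $k$ is continuous on a compact space. Consequently $\int k(\cdot,\omega_{-i})\ud\sigma_{-i}^l$ converges uniformly, and the identity
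\[
\int\Big|\int k(\omega_i,\omega_{-i})\ud\sigma_{-i}^l\Big|\ud\sigma_i^l=0
\]
passes to the limit. Letting $\chi$ range over a countable dense family and $\xi$ over a basis shows that $(\sigma_i)$ is a local solution.
\end{proof}

Let $U\subseteq G$ be a ball with centre $f$. By Lemma~\ref{lem:closed}, $\mathcal P\setminus\mathcal S(U,M)$ is open in $\mathcal P$. To see that it is dense, take $(\mu_i)\in\mathcal P$ and $\epsilon\in(0,1)$. Let $\alpha_j$ be uniform on two matrices of $\mathcal C_j$ whose difference has rank at least two. For $i\neq j$, let $\alpha_i$ be a unit mass in $\mathcal C_i$. The prior
\[
(1-\epsilon)\mu_i+\epsilon\,\delta_f\otimes\alpha_i,\qquad i\in I,
\]
satisfies (A) and (B). By Proposition~\ref{prop:nolocal}, it lies outside $\mathcal S(U,M)$.

Spread each atom over a small neighbourhood, in proportion to $\mathrm{Leb}|_G\otimes\nu_i$. By Lemma~\ref{lem:closed}, the resulting prior still lies outside $\mathcal S(U,M)$ if the neighbourhoods are small enough. It belongs to $\mathcal P$, and its $i$th density is within $2\epsilon$ of that of $\mu_i$. This proves density.

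Now intersect the sets $\mathcal P\setminus\mathcal S(U,M)$ over all integers $M\geq1$ and all balls $U\subseteq G$ with rational centre and radius. By Baire's theorem, the result is a dense $G_\delta$ set. Every ball meeting $G$ contains one of these balls, so Theorem~\ref{thm:foc} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:limits}}

The accepted bids form a compact metrisable set. For such bids, the clearing price exists, is unique, depends continuously on the bids, and has norm at most $L(|Z|+nL)$. Expected payoffs are therefore continuous in types and bids. A game with compact metric type and action spaces, independent types and continuous payoffs has an equilibrium in distributional strategies \cite[Theorem~1]{MilWeb85}.

Suppose that an equilibrium is $M$-regular on a ball $U\ni f$, with $M<L$. In \S\ref{app:foc}, require also that $\delta\leq\min\{L-M,\,1/M-1/L\}$ and $p_0\neq0$. The deviations $q+\psi_\epsilon$ are then accepted for $\epsilon$ near zero. That proof shows that the equilibrium is a local solution, contrary to Proposition~\ref{prop:nolocal}. \qed

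\subsection{Proof of Theorem~\ref{thm:diffuse}}

\emph{The fixed point.} Let $F:(\Spp)^I\to(\Spp)^I$ be given by the right-hand side of \eqref{eq:fixed}. It is continuous and order preserving, and $F_i\preceq\E[C_i^{-1}]$. Choose $\epsilon>0$ such that $C_i\preceq(2\epsilon)^{-1}\id$ almost surely for all $i$. Since $n\geq3$, we have $F_i(\epsilon\,\id,\dots,\epsilon\,\id)\succeq\epsilon\,\id$. The iterates of $F$ from this point therefore increase to a fixed point.

For $s\in(0,1)$ and $C,\Lambda\in\Spp$, we have $(C+s^{-1}\Lambda)^{-1}\succ s(C+\Lambda)^{-1}$. Hence $F(s\mathbf X)\succ sF(\mathbf X)$. Given fixed points $\mathbf X$ and $\mathbf X'$, let $s>0$ be maximal with $s\mathbf X\preceq\mathbf X'$. If $s<1$, then $\mathbf X'\succeq F(s\mathbf X)\succ s\mathbf X$, contradicting maximality. Thus $\mathbf X\preceq\mathbf X'$, and by symmetry they are equal.

\smallskip\noindent\emph{Necessity.} In a linear equilibrium, $Y_i$ does not depend on $p$. Put $\bar Y_i=\E[Y_i]$. Condition \eqref{eq:F1} gives $x=\bar Y_im$, that is, $q_i(p)=(C_i+\bar Y_i^{-1})^{-1}(g_i-p)$. The expected slopes thus solve \eqref{eq:fixed}, and the bids are the stated ones.

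Let $\tilde Y_i=Y_i-\bar Y_i$. As $p$ varies, $m$ ranges over $\X$. Hence \eqref{eq:all} gives $\E[\cof(N+\tilde Y_i)\tilde Y_i^\top]=0$ for every $N$. Write
\[
\E\det(N+s\tilde Y_i)=\sum_{r=0}^ds^rP_r(N),
\]
where $P_r$ is homogeneous of degree $d-r$. Taking the trace in the previous identity shows that the derivative at $s=1$ vanishes, so $\sum_rrP_r=0$. By homogeneity, $P_r=0$ for $r\geq1$. Therefore
\begin{equation}\label{eq:Yminors}
\E\det(N+\tilde Y_i)=\det N,\qquad N\in\R^{d\times d},\ i\in I.
\end{equation}

On the finite-dimensional space spanned by the translates of the polynomial $\det$, define $(T_kR)(N)=\E[R(N+X_k-\bar X_k)]$. These operators commute with each other and with translations. They are unipotent, since $T_k-\id$ lowers degrees. By independence, \eqref{eq:Yminors} says that $\prod_{k\neq i}T_k=\id$ for all $i$. Each $T_i$ therefore equals $T=\prod_kT_k$, and $T^{n-1}=\id$. A real unipotent operator of finite order is the identity. This proves \eqref{eq:minors}.

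\smallskip\noindent\emph{Sufficiency.} Condition \eqref{eq:minors} implies \eqref{eq:Yminors}, by independence. Fix a type of trader $i$, let $q$ be the stated bid, and let $\hat q$ be a smooth deviation equal to $q$ outside a ball $U$. Both $q+Q_i$ and $\hat q+Q_i$ are diffeomorphisms of $\X$, and they agree outside $U$. The gain from the deviation is thus
\[
\int_U\Big(u(p,\hat q(p))\,\E\det(Y_i-D\hat q(p))-u(p,q(p))\,\E\det(Y_i-Dq(p))\Big)\ud p.
\]
By \eqref{eq:Yminors}, we may replace $Y_i$ by $\bar Y_i$. The expression then becomes the integral over $z$ of the gain against the residual supply $z+\bar Y_ip$. For each $z$, the concave function $p\mapsto u(p,z+\bar Y_ip)$ is maximised where $x=\bar Y_im$, which is where $q$ clears. Hence the gain is non-positive.

For a general deviation, mollify with a symmetric, compactly supported kernel. This preserves monotonicity, leaves $q$ unchanged outside a slightly larger ball, and gives uniform convergence. Since $Y_i$ is uniformly positive definite, the clearing prices also converge uniformly. The affected values of $z$ form a set of uniformly bounded volume, so the gains converge.

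\smallskip\noindent\emph{The two special cases.} In case (1), the Sherman--Morrison formula shows that $X_i$ also lies on a line with a rank-one direction. The determinant is affine along such lines, so \eqref{eq:minors} holds.

In case (2), write $C_j=C+\theta H$, where $\theta\in[0,1]$ is non-degenerate and $C,\,C+H\in\Spp$. Choose $S$ with $C+\bar X_{-j}^{-1}=SS^\top$ and $H=S\operatorname{diag}(\lambda_k)S^\top$, where $\lambda_1\lambda_2\neq0$. Then $S^\top X_jS=\operatorname{diag}\big((1+\theta\lambda_k)^{-1}\big)$. Condition \eqref{eq:minors} is preserved under this congruence, and it would make the first two diagonal entries uncorrelated. Both are strictly monotone functions of $\theta$, so their covariance is not zero. \qed

\begin{thebibliography}{99}

\bibitem{AndPhi02} E.~J. Anderson and A.~B. Philpott. Optimal offer construction in electricity markets. \emph{Mathematics of Operations Research}, 27:82--100, 2002.

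\bibitem{AK} M.~Anthropelos and C.~Kardaras. Price impact under heterogeneous beliefs and restricted participation. arXiv:1802.09954.

\bibitem{Bal77} J.~M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. \emph{Archive for Rational Mechanics and Analysis}, 63:337--403, 1977.

\bibitem{BHM15} D.~Bergemann, T.~Heumann, and S.~Morris. Information and market power. Cowles Foundation Discussion Paper No.~2017, 2015.

\bibitem{Dac08} B.~Dacorogna. \emph{Direct Methods in the Calculus of Variations}. Second edition, Springer, 2008.

\bibitem{DuZhu17} S.~Du and H.~Zhu. Bilateral trading in divisible double auctions. \emph{Journal of Economic Theory}, 167:285--311, 2017.

\bibitem{Goh66} B.~S. Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM Journal on Control}, 4:716--731, 1966.

\bibitem{JMMZ06} P.~Jehiel, M.~Meyer-ter-Vehn, B.~Moldovanu, and W.~R. Zame. The limits of ex post implementation. \emph{Econometrica}, 74:585--610, 2006.

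\bibitem{KleMey89} P.~D. Klemperer and M.~A. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57:1243--1277, 1989.

\bibitem{Kra64} M.~A. Krasnosel'skii. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.

\bibitem{Kyl89} A.~S. Kyle. Informed speculation with imperfect competition. \emph{Review of Economic Studies}, 56:317--355, 1989.

\bibitem{MalRos17} S.~Malamud and M.~Rostek. Decentralized exchange. \emph{American Economic Review}, 107:3320--3362, 2017.

\bibitem{ManViv21} C.~Manzano and X.~Vives. Market power and welfare in asymmetric divisible good auctions. \emph{Theoretical Economics}, 16:1095--1137, 2021.

\bibitem{MilWeb85} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10:619--632, 1985.

\bibitem{RosWer15} M.~Rostek and M.~Weretka. Dynamic thin markets. \emph{Review of Financial Studies}, 28:2946--2992, 2015.

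\bibitem{RosYoo21} M.~Rostek and J.~H. Yoon. Exchange design and efficiency. \emph{Econometrica}, 89:2887--2928, 2021.

\bibitem{Sve93} V.~\v{S}ver\'ak. On Tartar's conjecture. \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non Lin\'eaire}, 10:405--412, 1993.

\bibitem{Viv11} X.~Vives. Strategic supply function competition with private information. \emph{Econometrica}, 79:1919--1966, 2011.

\bibitem{Wil79} R.~Wilson. Auctions of shares. \emph{Quarterly Journal of Economics}, 93:675--689, 1979.

\bibitem{Wit21} M.~Wittwer. Connecting disconnected financial markets? \emph{American Economic Journal: Microeconomics}, 13:252--282, 2021.

\end{thebibliography}

\end{document}
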